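\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\Sorb}{\mathbb{S}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\PosBool}{\mathrm{PosBool}}
\newcommand{\Semi}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\cut}{\mathbin{\upharpoonright}}
\newcommand{\down}{{\downarrow}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Acc}{\mathsf{Acc}}
\renewcommand{\phi}{\varphi}

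\title{Universal Provenance for Semirings with Monus:\\
Undecidability, and Decidability under Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provenance polynomials allow us to evaluate a positive query once and to specialise the result to any commutative semiring. For queries with difference, interpreted by monus, Geerts and Poggi proposed the free semiring with monus for this role. We show that its elements have no computable normal form: its word problem is undecidable, already for one generator. Moreover, there is a fixed relational algebra query, with differences nested to depth two, for which it is undecidable whether its provenance on a given finite database is zero. The result for this query persists in every semiring with monus that is universal for $\N[X]$, for $\Bool[X]$, or for the finite semirings with monus. More generally, it persists for every class that satisfies no law $v^n\le p(v)$ in which the polynomial $p\in\N[v]$ omits $v^n$. In contrast, we prove that absorptive semirings with monus have the finite embeddability property. This yields a provenance structure with decidable equality that is universal for all of them and for bag semantics.
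\end{abstract}

\section{Introduction}

\textbf{Provenance polynomials}, introduced by Green, Karvounarakis, and Tannen \cite{GKT07}, owe their usefulness to two properties. They are \emph{universal}: the polynomial computed for a positive query determines the value of the query under every annotation of the database in every commutative semiring. They are also \emph{concrete}: we can write them down in normal form, compare them, and see whether they are zero. The question of this paper is whether both properties can be retained when the language has a difference operator.

\medskip\noindent
\textbf{Negation and difference} have been approached in several ways. Gr\"adel and Tannen \cite{GT24} push negations to the atoms and track the literals by polynomials with dual indeterminates. This keeps both properties, but negation is then not an operation on provenance values. Among the compositional alternatives that they examine is the older proposal of Geerts and Poggi \cite{GP10} to interpret difference by \emph{monus}, a common generalisation of set difference and truncated subtraction. Semirings with monus, or \emph{m-semirings}, underlie the treatment of difference in the system \textsf{ProvSQL} \cite{SMS25}, and they continue to be used in theoretical work \cite{BKN25,SKMSS26}.

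The m-semirings form a variety, so there is a free m-semiring, and it is universal \cite{GP10}. However, it is only given abstractly, as a quotient of a term algebra. Amsterdamer, Deutch, and Tannen \cite{ADT11} pointed out how little such a construction tells us, and asked for a manageable description of a variant with one further axiom. The obscurity of these free structures is still mentioned as a drawback in recent work \cite{BNPPT26}. To our knowledge it has been open whether equality in the free m-semiring is decidable.

\medskip\noindent
\textbf{Results.} We show that it is not, and that the problem cannot be avoided by passing to another m-semiring, as long as that one remains universal for the provenance polynomials themselves. Say that a class $\CC$ of m-semirings \emph{separates powers} if no inequality $v^n\le p(v)$, with $n\geq 1$ and with $p\in\N[v]$ omitting the monomial $v^n$, holds throughout $\CC$. This is so if $\CC$ contains $\N[X]$, or $\Bool[X]$, or all finite m-semirings.
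\begin{itemize}
\item If $\CC$ separates powers, then equality is undecidable in every m-semiring that is universal for $\CC$ (Theorem~\ref{thm:main}).
\item For such classes, it is already undecidable whether the provenance of one fixed relational algebra query on a given finite database is zero (Theorem~\ref{thm:query}). The query nests differences to depth two. At depth one, the corresponding problem for the free m-semiring is solvable in polynomial time.
\item If $\CC$ contains a polynomial semiring $\KK[v]$, then one provenance token suffices for undecidability of equality (Theorem~\ref{thm:one}).
\item There is an m-semiring with decidable equality that is universal for all absorptive m-semirings and for $\N$ (Theorem~\ref{thm:abs}). This covers the applications to cost, confidence, access control, and bag semantics.
\end{itemize}
The second result differs from Trakhtenbrot's theorem in that the database is given. We only ask whether an answer is present in the annotated result.

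\medskip\noindent
\textbf{Methods and related work.} The undecidability proof represents configurations of counter machines by monomials, as is familiar from linear logic \cite{LMSS92} and from commutative residuated lattices \cite{GS22}. The closest earlier results that we know concern Boolean algebras with an associative operator \cite{KNSS95,Knu25} and the logic of bunched implications \cite{GJKR26}. As in that work, we have to express the rules of a computation inside a single equation. There, however, addition is idempotent and there is a meet operation, and neither is available in a general m-semiring. Without idempotence, the error terms for the individual steps add up, and their total must be bounded independently of the length of the computation. We achieve this by a convexity inequality that needs neither idempotence nor cancellation.

The decidability proof adapts the method of Blok and van Alten \cite{BvA02}, in the form developed for distributive lattices by Galatos and Jipsen \cite{GJ17}. The additional idea is to treat the subtraction of a fixed element as one more decreasing operation.

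\section{Semirings with Monus}

All semirings are commutative and satisfy $0\neq1$. A semiring is \emph{naturally ordered} if the relation $a\le b:\Leftrightarrow\exists c\,(a+c=b)$ is antisymmetric. Addition, multiplication, and semiring homomorphisms are monotone for this order. A semiring is \emph{absorptive} if it satisfies $a+ab=a$. In that case $a+b$ is the supremum of $a$ and $b$, and $1$ is the greatest element.

\begin{definition}[\cite{GP10}]
An \emph{m-semiring} is a naturally ordered semiring $\Semi$ with a binary operation $\monus$ such that
\[ a\monus b\le c \quad\Longleftrightarrow\quad a\le b+c . \]
An \emph{m-homomorphism} is a semiring homomorphism that preserves $\monus$.
\end{definition}

Apart from the condition $0\neq 1$, the m-semirings are axiomatised by finitely many equations \cite{Bos65,Ame84,GP10}.

\subparagraph*{Application semirings}
\begin{itemize}
\item $\N$ and $\R_{\ge0}$ are m-semirings, with $a\monus b=\max(a-b,0)$.
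\item The tropical, Viterbi, \L{}ukasiewicz, and min-max semirings are absorptive m-semirings. Here $a\monus b$ is $0$ if $a\le b$, and $a$ otherwise.
\item Every finite distributive lattice has a monus, namely $a\monus b=\inf\{c: a\le b+c\}$.
\end{itemize}

\subparagraph*{Provenance semirings}
\begin{itemize}
\item If $\KK$ is an m-semiring, then so is $\KK[X]$, with monus taken coefficientwise. This includes $\N[X]$ and $\Bool[X]$. Coefficientwise monus also works for the dual-indeterminate polynomials $\N[X,\overline X]$ and the Why-semiring $\WW(X)$ described in \cite{GT24}.
\item The free absorptive semiring $\Sorb(X)$ and the semiring $\PosBool(X)$ are absorptive m-semirings. Here $a\monus b$ consists of the monomials of $a$ that are not absorbed by a monomial of $b$.
\end{itemize}

\subsection{Elementary Properties}

The following consequences of the definition will be used without comment. We have $a\le b+(a\monus b)$ and $a\monus b\le a$, and $a\monus b=0$ if, and only if, $a\le b$. Monus is monotone in its first argument and antitone in its second, and $(a\monus b)\monus c=a\monus(b+c)$. We put
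\[ a\sqcup b:=a+(b\monus a),\qquad a\cut b:=a\monus(a\monus b). \]
One can think of $a\cut b$ as the part of $a$ that fits below $b$. In general it differs from $b\cut a$.

\begin{proposition}\label{prop:basic}
In every m-semiring the following hold.
\begin{enumerate}
\item $a\sqcup b$ is the supremum of $a$ and $b$. In particular, $a\le b$ implies $a+(b\monus a)=b$.
\item $a\cut b\le a$, $\ a\cut b\le b$, and $a=(a\cut b)+(a\monus b)$.
\item $c+(a\sqcup b)=(c+a)\sqcup(c+b)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly $a\sqcup b$ is an upper bound of $a$ and $b$. Any upper bound has the form $a+r$ with $b\le a+r$, so $b\monus a\le r$. This proves (1). For (2), the inequality $a\le(a\monus b)+b$ gives $a\cut b\le b$, and the equation is (1) applied to $a\monus b\le a$.

In (3), the inequality $\ge$ holds by monotonicity. For the converse, let $b':=(c+b)\monus c$, so that $b'\le b$ and $c+b'=c+b$. Then
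\[ (c+a)\sqcup(c+b)=c+a+(b'\monus a)=c+b'+(a\monus b')\ \ge\ c+b+(a\monus b)=c+(a\sqcup b).\qedhere \]
\end{proof}

\subsection{Intermezzo: Convexity}

Suppose that non-negative real numbers satisfy $2c_k\le c_{k+1}+E$ for $0\le k\le N$, and that $c_{N+1}=0$. Summing a geometric series gives $c_0\le E$, whatever the value of $N$. We need a bound of this kind in arbitrary m-semirings. We cannot divide by $2$, and clearing denominators does not help: in the semiring $\{0,\dots,n\}$ with truncated operations, $2^Nc\le 2^NE$ holds for all $c$ as soon as $E\neq0$ and $N$ is large.

We use the following inequality instead. Like Proposition~\ref{prop:basic}, it concerns only $+$ and $\monus$ and so belongs to the theory of hoops \cite{Bos65,BF00}, where the equation $p\monus q=p$ in its proof is well known.

\begin{proposition}\label{prop:convex}
Every m-semiring satisfies $a+b\le 2a\sqcup 2b$.
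\end{proposition}

\begin{proof}
Let $p:=a\monus b$, $q:=b\monus a$, $u:=a\cut b$, and $w:=b\cut a$. Then $a=u+p$ and $b=w+q$, and both $u$ and $w$ lie below $a$ and below $b$. From $u\le a$ we get $q\le b\monus u$, and with $u\le b$ this gives $u+q\le b$. Hence
\[ a=u+p\ \le\ u+q+(p\monus q)\ \le\ b+(p\monus q). \]
Thus $p\le p\monus q$, so $p=p\monus q$ and $p+q=p\sqcup q$. By Proposition~\ref{prop:basic}(3),
\[ a+b=u+w+(p\sqcup q)=(a+w)\sqcup(b+u)\le 2a\sqcup 2b.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:descent}
Let $c_0,\dots,c_{N+1},E$ be elements of an m-semiring such that $c_{N+1}=0$ and $2c_k\le c_{k+1}+E$ for $0\le k\le N$. Then $c_0\le 2E$.
\end{corollary}

\begin{proof}
We show $2c_k\le 2E$ by downward induction. This is trivial for $k=N+1$. For $k\le N$ we have $2c_k\le c_{k+1}+E\le 2c_{k+1}\sqcup 2E=2E$.
\end{proof}

\section{Provenance for Queries with Difference}

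\subsection{Interpretations}

A \emph{relational formula} is built from relational atoms by $\land$ and $\exists$, and by $\lor$ and the difference connective $-$, where the last two are applied only to formulae with the same free variables. We also require that a quantified variable occurs free in the scope of its quantifier. Such formulae translate directly into relational algebra.

An \emph{annotation} of a finite relational structure $\gA$ in an m-semiring $\Semi$ is a map $\pi$ from the atomic facts over its universe $A$ to $\Semi$ that sends all false facts to $0$. The values of true facts are arbitrary. As in \cite{GP10,GT24}, it extends to formulae by
\begin{align*}
\pi\ext{\psi\lor\phi}&:=\pi\ext\psi+\pi\ext\phi, &
\pi\ext{\psi\land\phi}&:=\pi\ext\psi\cdot\pi\ext\phi,\\
\pi\ext{\exists z\,\psi(z)}&:=\sum\nolimits_{a\in A}\pi\ext{\psi(a)}, &
\pi\ext{\psi-\phi}&:=\pi\ext\psi\monus\pi\ext\phi .
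\end{align*}
For every m-homomorphism $\theta$ we then have $\theta(\pi\ext\psi)=(\theta\circ\pi)\ext\psi$.

\subsection{Provenance Domains}

Let $X$ be a countably infinite set of \emph{tokens}. A \emph{term} is built from tokens, which serve as variables, by $0,1,+,\cdot,\monus$. It \emph{vanishes} in $\Semi$ if it has value $0$ under all assignments in $\Semi$. The \emph{depth} of a term or formula is its nesting depth of differences.

\begin{definition}
Let $\CC$ be a class of m-semirings. A \emph{provenance domain} for $\CC$ is an m-semiring $\UU$, generated by $X$, which is \emph{universal} for $\CC$ in the sense that every map $X\to\Semi$ with $\Semi\in\CC$ extends to an m-homomorphism $\UU\to\Semi$. We call $\UU$ \emph{decidable} if it is decidable whether two given terms denote the same element of $\UU$.
\end{definition}

Since $a=b$ is equivalent to $(a\monus b)+(b\monus a)=0$, decidability amounts to a test for zero. The \emph{provenance} of a relational sentence $\psi$ on $\gA$ is the value $\pi\ext\psi\in\UU$, where $\pi$ annotates the true facts with pairwise distinct tokens. It determines the value of $\psi$ under every annotation of $\gA$ in a member of $\CC$.

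The free m-semiring over $X$ is a provenance domain for every class, and a term denotes $0$ in it precisely if it vanishes in all m-semirings. On the other hand, as observed in \cite{GP10}, the m-semiring $\N[X]$ is not universal. It fails to be so even for $\Bool$, because $x\monus y=x$ holds in $\N[X]$ for distinct tokens $x,y$, so we cannot map both to $1$.

\begin{definition}
A \emph{redundancy law} is an inequality $v^n\le p(v)$, where $n\geq1$ and $p\in\N[v]$ is a polynomial in which $v^n$ has coefficient $0$. A class $\CC$ \emph{separates powers} if every redundancy law fails for some element of some member of $\CC$.
\end{definition}

Any class containing $\N[X]$, $\Bool[X]$, $\N[X,\overline X]$, or some $\KK[v]$ separates powers, since an indeterminate violates all redundancy laws. So does the class of finite m-semirings: take $\Bool[v]$ and discard all monomials of degree greater than $n$. In contrast, absorptive semirings satisfy $v\le1$, and both $\N$ and $\WW(X)$ satisfy $v\le v^2$.

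\subsection{Unnested Differences}

As long as differences are not nested, polynomials suffice for testing whether provenance is zero.

\begin{proposition}\label{prop:depthone}
A term of depth at most one vanishes in all m-semirings if, and only if, it denotes $0$ in $\N[X]$. Hence, for a fixed relational sentence of depth at most one, it is decidable in polynomial time whether its provenance on $\gA$ is $0$ in the free m-semiring.
\end{proposition}

\begin{proof}
One direction is trivial, and the other is an induction on the term. In $\N[X]$, a sum is zero only if both summands are, and a product only if some factor is. If $p,q$ have depth zero and $p\monus q=0$ in $\N[X]$, then $q=p+r$ for a polynomial $r$, so $p\le q$ holds under all assignments in all m-semirings.

For a fixed relational sentence, the values of its subformulae in $\N[X]$ have bounded degree and polynomially bounded sums of coefficients. They can therefore be computed in polynomial time.
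\end{proof}

\section{Counter Machines Interpreted in Semirings with Monus}

\subsection{Machines and Their Terms}\label{sec:terms}

It is convenient to give all instructions of a two-counter machine the same form. A \emph{machine} $M$ has a finite set $Q$ of states, an initial state $q_0$, two distinct halting states $\acc$ and $\rej$, and a transition function
\[ \delta:(Q\setminus\{\acc,\rej\})\times\{0,1\}^2\to Q\times\{0,1,2\}^2 . \]
A configuration consists of a state and two natural numbers. It can be written uniquely as
\begin{equation}\label{eq:conf}
(q,\,i+\sigma,\,j+\tau)\quad\text{with }\sigma,\tau\in\{0,1\},\quad i,j\ge0,\quad i=0\text{ if }\sigma=0,\quad j=0\text{ if }\tau=0 .
\end{equation}
Thus $\sigma$ and $\tau$ record which counters are positive. If $\delta(q,\sigma,\tau)=(q',\alpha,\beta)$, the next configuration is $(q',i+\alpha,j+\beta)$. The machine \emph{accepts} or \emph{rejects} if its run from $(q_0,0,0)$ reaches $\acc$ or $\rej$, respectively. The usual instructions for increment, decrement, and zero test are special cases.

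Fix disjoint recursively enumerable sets $A_0,A_1\subseteq\N$ that cannot be separated by a decidable set. By Minsky's theorem \cite{Min67}, there is a machine which, started with counter values $(2^n,0)$, reaches $\acc$ if $n\in A_0$ and $\rej$ if $n\in A_1$. Prefixing it with $2^n$ increments gives a computable sequence of machines $M_n$ with two properties.
\begin{itemize}
\item No decidable set contains all $n$ such that $M_n$ rejects and no $n$ such that $M_n$ accepts.
\item There is a constant $d$ such that every state of every $M_n$ is the target of at most $d$ transitions.
\end{itemize}

With a machine $M$ we associate terms in the variables $x,y,g,h$ and $b_q$, for $q\in Q$. Informally, the configuration $(q,i,j)$ corresponds to $x^iy^jb_q$, and $g$ and $h$ are meant to bound the positive powers of $x$ and $y$. Let
\begin{gather*}
G:=1+g,\qquad H:=1+h,\qquad e:=(1+x)(xG\monus g),\qquad f:=(1+y)(yH\monus h),\\
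\Omega:=(eH+fG+ef)\sum\nolimits_{q\in Q}b_q .
\end{gather*}
For $q\in Q$ and $\sigma,\tau\in\{0,1\}$, the left and right sides of an instruction are
\[
\ell_{q\sigma\tau}:=2x^\sigma y^\tau b_q,\qquad
r_{q\sigma\tau}:=\begin{cases}
x^\alpha y^\beta b_{q'}&\text{if }\delta(q,\sigma,\tau)=(q',\alpha,\beta),\\
\ell_{q\sigma\tau}&\text{if }q=\acc,\\
0&\text{if }q=\rej.
\end{cases}
\]
Finally, let
\[
E_M:=\Omega+\sum_{q,\sigma,\tau}G^\sigma H^\tau\,(\ell_{q\sigma\tau}\monus r_{q\sigma\tau}),
\qquad\qquad t_M:=b_{q_0}\monus 2E_M .
\]
The term $E_M$ has depth one and $t_M$ has depth two. The summand $\Omega$ measures by how much $g$ and $h$ fail to be bounds, and the other summands measure violations of the instructions. The zero tests are implemented by omitting the factor $G$ when $\sigma=0$ and the factor $H$ when $\tau=0$.

\subsection{Rejecting Runs}

\begin{proposition}\label{prop:reject}
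Suppose that $M$ rejects. Assign arbitrary values in an m-semiring $\Semi$ to the variables, and let $E\in\Semi$ satisfy
\begin{equation}\label{eq:bound}
\Omega+G^\sigma H^\tau(\ell_{q\sigma\tau}\monus r_{q\sigma\tau})\le E
\qquad\text{for all }q\neq\acc\text{ and all }\sigma,\tau .
\end{equation}
Then $b_{q_0}\le 2E$. In particular, $t_M$ vanishes in all m-semirings.
\end{proposition}

\begin{proof}
The powers of $x$ need not be bounded by $G$, so we replace them by the truncated powers
\[ x_0:=1,\qquad x_{i+1}:=(x\,x_i)\cut g . \]
By Proposition~\ref{prop:basic}(2) we have $x_i\le G$ and $x_{i+1}\le x\,x_i$, and
\[ x\,x_i=x_{i+1}+(x\,x_i\monus g)\le x_{i+1}+(xG\monus g). \]
Applying this inequality at most twice gives
\begin{equation}\label{eq:push}
x^\alpha x_i\le x_{i+\alpha}+e\qquad\text{for }\alpha\in\{0,1,2\}.
\end{equation}
Define $y_j$ in the same way from $y$ and $h$. The corresponding inequalities hold with $H$ and $f$.

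Let $(q_k,i_k,j_k)_{0\le k\le N}$ be the run of $M$, so that $q_N=\rej$. Put $c_k:=x_{i_k}y_{j_k}b_{q_k}$ for $k\le N$, and $c_{N+1}:=0$. Then $c_0=b_{q_0}$, and by Corollary~\ref{cor:descent} it suffices to prove that $2c_k\le c_{k+1}+E$ for $k\le N$.

Write the $k$-th configuration in the form \eqref{eq:conf}. We have $x_{i+\sigma}\le x^\sigma x_i$. We also have $x_i\le G^\sigma$, because $\sigma=0$ implies $x_i=x_0=1$. The same applies to the second counter, and therefore
\begin{equation}\label{eq:step}
2c_k\ \le\ x_iy_j\,\ell_{q\sigma\tau}\ \le\ x_iy_j\,r_{q\sigma\tau}+G^\sigma H^\tau(\ell_{q\sigma\tau}\monus r_{q\sigma\tau}).
\end{equation}
If $k=N$, then $r_{q\sigma\tau}=0$. If $k<N$ and $\delta(q,\sigma,\tau)=(q',\alpha,\beta)$, then \eqref{eq:push} gives
\[ x_iy_j\,r_{q\sigma\tau}\ \le\ (x_{i+\alpha}+e)(y_{j+\beta}+f)\,b_{q'}\ \le\ c_{k+1}+(eH+fG+ef)\,b_{q'} . \]
In both cases $x_iy_j\,r_{q\sigma\tau}\le c_{k+1}+\Omega$. Since $q\neq\acc$, the inequalities \eqref{eq:step} and \eqref{eq:bound} yield $2c_k\le c_{k+1}+E$.
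\end{proof}

\subsection{Accepting Runs}

\begin{proposition}\label{prop:accept}
Suppose that $M$ accepts, and let $m$ be the number of variables of $t_M$. There are a redundancy law $v^n\le p(v)$ and polynomials $a_1,\dots,a_m\in\N[v]$ without constant term such that, for every element $s$ of every m-semiring,
\[ t_M\bigl(a_1(s),\dots,a_m(s)\bigr)\ \ge\ s^n\monus p(s). \]
\end{proposition}

\begin{proof}
Let $(q_k,i_k,j_k)_{0\le k\le N}$ be the run of $M$, so that $q_N=\acc$. Its configurations are pairwise distinct, because $M$ is deterministic and halts. Choose $D$ larger than all $i_k$ and $j_k$. We first work in $\N[x,y]$, where we interpret the variables $x,y$ by the indeterminates and put
\[ g:=x+\dots+x^D,\qquad h:=y+\dots+y^D,\qquad b_q:=\sum_{k:\ q_k=q}2^k\,x^{D-i_k}y^{D-j_k}. \]
Let $P\in\N[x,y]$ be the resulting value of $E_M$. The monomial $x^Dy^D$ occurs in $b_{q_0}$, and we claim that it does not occur in $P$.

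We have $xG\monus g=x^{D+1}$ and $yH\monus h=y^{D+1}$, so $x^Dy^D$ does not occur in $\Omega$. Suppose that it occurs in $G^\sigma H^\tau(\ell_{q\sigma\tau}\monus r_{q\sigma\tau})$. Then $q\neq\acc$, and $\ell_{q\sigma\tau}\monus r_{q\sigma\tau}$ contains a monomial $x^{D-i}y^{D-j}$ with $0\le i\le\sigma D$ and $0\le j\le\tau D$. This monomial occurs in $\ell_{q\sigma\tau}$. Hence $(q,i+\sigma,j+\tau)$ is the $k$-th configuration for a unique $k<N$, and the coefficient of the monomial in $\ell_{q\sigma\tau}$ is $2^{k+1}$. This configuration is written in the form \eqref{eq:conf}, so the next one is $(q',i+\alpha,j+\beta)$, where $(q',\alpha,\beta)=\delta(q,\sigma,\tau)$. But then $x^{D-i}y^{D-j}$ has coefficient $2^{k+1}$ also in $r_{q\sigma\tau}=x^\alpha y^\beta b_{q'}$, so it does not occur in the difference. This contradiction proves the claim.

Choose $L$ larger than $D$ and than the degree of $P$ in $x$. Let $n:=D+LD$ and $p(v):=2P(v,v^L)$. By the claim, $v^n$ does not occur in $p$. Let $a_1,\dots,a_m$ be the values of the variables chosen above, with $v$ substituted for $x$ and $v^L$ for $y$. They have no constant term.

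Now let $s\in\Semi$, and let $\theta:\N[x,y]\to\Semi$ be the semiring homomorphism with $\theta(x)=s$ and $\theta(y)=s^L$. It need not preserve monus. However, $a\le b+(a\monus b)$ implies
\[ \theta(a)\monus\theta(b)\le\theta(a\monus b). \]
Since $E_M$ has depth one, it follows that its value at $a_1(s),\dots,a_m(s)$ is at most $\theta(P)$. The value of $b_{q_0}$ is at least $s^n$. Hence the value of $t_M$ is at least $s^n\monus 2\theta(P)=s^n\monus p(s)$.
\end{proof}

\subsection{Undecidability}

\begin{theorem}\label{thm:main}
Let $\CC$ be a class of m-semirings that separates powers. There is no decidable set of terms that contains all terms vanishing in every m-semiring, and contains only terms vanishing in every member of $\CC$. Consequently, no provenance domain for $\CC$ is decidable.
\end{theorem}

\begin{proof}
Let $Z$ be a set of terms satisfying the two inclusions. If $M_n$ rejects, then $t_{M_n}\in Z$ by Proposition~\ref{prop:reject}. If $M_n$ accepts, then the redundancy law from Proposition~\ref{prop:accept} fails in some $\Semi\in\CC$. So $t_{M_n}$ does not vanish in $\Semi$, and $t_{M_n}\notin Z$. By the choice of the machines $M_n$, the set $Z$ is undecidable.

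If $\UU$ is a provenance domain for $\CC$, then the set of terms denoting $0$ in $\UU$ satisfies the first inclusion because $\UU$ is an m-semiring, and the second because $\UU$ is universal for $\CC$.
\end{proof}

Thus, adding equations to the axioms of m-semirings can make the free structure decidable only if they imply a redundancy law. Such a law already changes the order on the provenance of positive queries.

\begin{corollary}
The equations in $0,1,+,\cdot,\monus$ that are valid in $\N[X]$ are not recursively enumerable. The same holds for $\Bool[X]$ and for the class of finite m-semirings. In particular, some equation holds in all finite m-semirings but not in all m-semirings.
\end{corollary}

\begin{proof}
In each of the three cases, the invalid equations can be enumerated by searching for counterexamples. If the valid ones were enumerable too, the vanishing terms would form a decidable set, contrary to Theorem~\ref{thm:main}. The equations valid in all m-semirings, however, are enumerable from the axioms.
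\end{proof}

\section{A Fixed Query, and a Single Token}

\subsection{Undecidability for a Fixed Query}

We now store the machine in the database. Some care is needed, because the facts that describe its transitions carry tokens like all other facts and may therefore be specialised to arbitrary values.

\begin{theorem}\label{thm:query}
There is a relational sentence $\psi$ of depth two, with two variables, such that the following holds for every class $\CC$ that separates powers. No decidable set of finite structures separates
\begin{itemize}
\item those $\gA$ with $\pi\ext\psi=0$ for all annotations $\pi$ of $\gA$ in all m-semirings, from
\item those $\gA$ with $\pi\ext\psi\neq0$ for some annotation $\pi$ of $\gA$ in some member of $\CC$.
\end{itemize}
In particular, in every provenance domain for $\CC$ it is undecidable whether the provenance of $\psi$ on a given finite structure is $0$.
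\end{theorem}

\begin{proof}
The vocabulary has unary symbols $P_x,P_y,P_g,P_h,\Init,B,\Acc$, and a binary symbol $T_\kappa$ for each
\[ \kappa=(\sigma,\tau,\alpha,\beta,\nu)\in\{0,1\}^2\times\{0,1,2\}^2\times\{1,\dots,d\}. \]
For $M=M_n$, the structure $\gA_M$ has universe $Q$. We interpret $P_x,P_y,P_g,P_h$, and $\Init$ by $\{q_0\}$, $B$ by $Q\setminus\{q_0\}$, and $\Acc$ by $\{\acc\}$. Give the transitions into each state distinct numbers from $\{1,\dots,d\}$. If the transition $\delta(q,\sigma,\tau)=(q',\alpha,\beta)$ has number $\nu$, put $(q,q')$ into $T_{(\sigma,\tau,\alpha,\beta,\nu)}$. For each $\kappa$, every state then has at most one $T_\kappa$-predecessor.

We write $x,y,g,h$ for the sentences $\exists z\,P_xz,\dots,\exists z\,P_hz$, and we use sums and products for disjunctions and conjunctions. Multiplication of a formula by a polynomial is expanded, so that, for instance, $G\phi$ stands for $\phi\lor(g\land\phi)$. In this way no constant for $1$ is needed, and $e$ and $f$ from Sect.~\ref{sec:terms} become relational sentences of depth one. Let $J:=(1+x+x^2)(1+y+y^2)$, and define
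\begin{align*}
b(z)&:=\Init\,z\lor Bz,\\
\lambda_{\sigma\tau}(z)&:=2x^\sigma y^\tau\, b(z),\\
\rho_{\sigma\tau}(z)&:=\bigl(\Acc\,z\land\lambda_{\sigma\tau}(z)\bigr)\ \lor\ \bigvee\nolimits_{\alpha,\beta,\nu}x^\alpha y^\beta\,\exists z'\bigl(T_{(\sigma,\tau,\alpha,\beta,\nu)}zz'\land b(z')\bigr),\\
\Delta&:=\bigvee\nolimits_\kappa\exists z'\Bigl(\bigl((\exists z\,T_\kappa zz')\land b(z')\bigr)-b(z')\Bigr),\\
\eta&:=(eH+fG+ef)\,\exists z\,b(z)\ \lor\ GHJ\,\Delta\ \lor\ \bigvee\nolimits_{\sigma,\tau}G^\sigma H^\tau\,\exists z\bigl(\lambda_{\sigma\tau}(z)-\rho_{\sigma\tau}(z)\bigr),\\
\psi&:=(\exists z\,\Init\,z)-(\eta\lor\eta).
\end{align*}
The sentence $\psi$ is relational, has depth two, and does not depend on $n$.

Given an annotation of $\gA_M$, we identify formulae with their values and put $b_q:=b(q)$. This assigns values to all variables of $t_M$. The value of $\exists z\,\Init\,z$ is $b_{q_0}$, and $\lambda_{\sigma\tau}(q)=\ell_{q\sigma\tau}$.

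Suppose that $M$ rejects, and take any annotation in any m-semiring. If $\delta(q,\sigma,\tau)=(q',\alpha,\beta)$, then $\rho_{\sigma\tau}(q)=x^\alpha y^\beta w\,b_{q'}$, where $w$ is the value of the fact $T_\kappa qq'$ that encodes this transition. Since $q$ is the only $T_\kappa$-predecessor of $q'$, the element $wb_{q'}\monus b_{q'}$ is a summand of $\Delta$. Hence $wb_{q'}\le b_{q'}+\Delta$, and
\[ \rho_{\sigma\tau}(q)\le r_{q\sigma\tau}+J\Delta . \]
This also holds for $q=\rej$, where the left side is $0$. For all $q\neq\acc$ we thus obtain
\[ \ell_{q\sigma\tau}\monus r_{q\sigma\tau}\ \le\ \bigl(\lambda_{\sigma\tau}(q)\monus\rho_{\sigma\tau}(q)\bigr)+J\Delta . \]
Multiplying by $G^\sigma H^\tau$, which is at most $GH$, we see that $E:=\eta$ satisfies \eqref{eq:bound}. By Proposition~\ref{prop:reject}, the value of $\psi$ is $0$.

Suppose that $M$ accepts. Annotate all true facts of $\Acc$ and of the relations $T_\kappa$ by $1$. Then $\rho_{\sigma\tau}(q)=r_{q\sigma\tau}$ for all $q$, and $\Delta=0$, so $\psi$ has the same value as $t_M$. The remaining true facts correspond bijectively to the variables of $t_M$. By Proposition~\ref{prop:accept}, they can be annotated in some member of $\CC$ so that this value is not $0$.

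A decidable separating set would therefore separate the rejecting machines $M_n$ from the accepting ones. The last claim follows as in Theorem~\ref{thm:main}.
\end{proof}

By Proposition~\ref{prop:depthone}, the depth in this theorem is optimal.

\subsection{Undecidability for One Token}

Over polynomial semirings, the values of all variables can be packed into one polynomial and recovered from it by terms.

\begin{theorem}\label{thm:one}
Let $\CC$ contain $\KK[v]$ for some m-semiring $\KK$. In every provenance domain for $\CC$, it is undecidable whether a given term in one token denotes $0$. In particular, the free m-semiring on one generator has an undecidable word problem.
\end{theorem}

\begin{proof}
Let $M$ be a machine and let $m$ be the number of variables of $t_M$. For a token $z$, define the terms
\[ u_j(z):=(z\cut z^2)^{10^j/2}\quad(1\le j\le 2m),\qquad
s_i(z):=\bigl(u_{2i-1}(z)\,z\bigr)\cut\bigl(u_{2i}(z)\,z\bigr)\quad(1\le i\le m), \]
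and let $t'_M(z):=t_M(s_1(z),\dots,s_m(z))$. If $M$ rejects, then $t'_M$ vanishes in all m-semirings. As in Theorem~\ref{thm:main}, it remains to show that $t'_M$ does not vanish in $\KK[v]$ if $M$ accepts.

Let $L:=10^{2m+1}$. Take $a_1,\dots,a_m$ and $n$ from Proposition~\ref{prop:accept}, and let $\tilde a_i:=a_i(v^L)\in\KK[v]$. Then $t_M(\tilde a_1,\dots,\tilde a_m)\ge v^{Ln}\neq0$. All exponents in $\tilde a_i$ are positive multiples of $L$, so
\[ c:=v+v^2+\sum_{i=1}^m\bigl(v^{-10^{2i-1}}+v^{-10^{2i}}\bigr)\,\tilde a_i \]
is a polynomial. We show that $s_i(c)=\tilde a_i$ for all $i$, which completes the proof.

Modulo $L$, the exponents of $c$ lie in $R:=\{1,2\}\cup\{-10^j:1\le j\le 2m\}$. The elements of $R$ are distinct modulo $L$. In each congruence below the two sides differ by at most $4\cdot10^{2m}<L$, so the congruence is an equation. Recall that $\cut$ acts coefficientwise, and that $k\cut0=0\cut k=0$ and $k\cut k=k$ for $k\in\KK$.

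The only solution of $r+r'\equiv r''$ in $R$ is $1+1=2$. Indeed, a sum of two powers of ten is not a power of ten, and $1-10^j$ and $2-10^j$ are not in $R$. Hence $v^2$ is the only monomial common to $c$ and $c^2$. It has coefficient $1$ in both, so $c\cut c^2=v^2$ and $u_j(c)=v^{10^j}$.

Next, suppose that $r+10^{2i-1}\equiv r'+10^{2i}$ with $r,r'\in R$. Then $r$ and $r'$ are distinct but agree modulo $10$, so $r=-10^j$ and $r'=-10^{j'}$ for some $j,j'$. Comparing decimal expansions in $10^{j'}+10^{2i-1}=10^j+10^{2i}$ gives $j=2i-1$ and $j'=2i$. Hence all exponents common to $u_{2i-1}(c)\,c$ and $u_{2i}(c)\,c$ are divisible by $L$. In both polynomials, the part with such exponents is $\tilde a_i$. Therefore $s_i(c)=\tilde a_i$.
\end{proof}

\section{Absorptive Semirings with Monus}

Absorption is the simplest redundancy law, $v\le1$. We show that it restores decidability. The combinatorial tool is the following form of Higman's theorem \cite{Hig52}. For a finite set of function and constant symbols, let $\trianglelefteq$ be the least preorder on closed expressions that is compatible with all function symbols and satisfies $t_i\trianglelefteq o(t_1,\dots,t_k)$ for all $o$ and $i$. Then every infinite sequence of expressions has an infinite $\trianglelefteq$-ascending subsequence.

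\subsection{Finite Embeddability}

\begin{theorem}\label{thm:fep}
Let $\Semi$ be an absorptive m-semiring, and let $F$ be a finite subset containing $0$ and $1$. There are a finite absorptive m-semiring $\Semi'$ and an injection $\iota:F\to\Semi'$, preserving $0$ and $1$, such that $\iota(a\circ b)=\iota(a)\circ\iota(b)$ whenever $\circ\in\{+,\cdot,\monus\}$ and $a,b,a\circ b\in F$.
\end{theorem}

\begin{proof}
We embed $\Semi$ into a distributive lattice and then pass to a finite quotient of a suitable sublattice.

\medskip\noindent\emph{Ideals.} An \emph{ideal} is a non-empty subset of $\Semi$ that is closed downwards and under $+$. We write $\down$ for downward closure. For ideals $I,J$ and $b\in F$, consider $I\cap J$ and
\begin{gather*}
I+J:=\down\{a+a':a\in I,\ a'\in J\},\qquad I\cdot J:=\down\{aa':a\in I,\ a'\in J\},\\
\mu_b(I):=\down\{a\monus b:a\in I\}.
\end{gather*}
All of these are ideals, because $+$ is the supremum, ideals are directed, and the operations involved are monotone. With $+$ and $\cdot$, the ideals form an absorptive semiring with zero $\{0\}$ and unit $\Semi$, whose natural order is inclusion. The map $a\mapsto\down a$ is a semiring embedding, and $\mu_b(\down a)=\down(a\monus b)$.

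Call $\cdot$, $\cap$, and the $\mu_b$ the \emph{basic operations}. They are monotone, and they are \emph{decreasing}, in the sense that the result is contained in each argument. They also distribute over $+$. For the product this is inherited from $\Semi$. For $\mu_b$ it follows from $(a+a')\monus b=(a\monus b)+(a'\monus b)$, which holds because either side is below $c$ precisely if $a\le b+c$ and $a'\le b+c$. For $\cap$, let $c\in I$ and $c\le a+a'$ with $a\in J$ and $a'\in J'$. Then $c=(c\cut a)+(c\monus a)$, where $c\cut a\in I\cap J$ and $c\monus a\in I\cap J'$.

Let $W$ be the closure of $\{\down a:a\in F\}$ under the basic operations, and let $V$ be the set of finite sums of elements of $W$. By distributivity, $V$ is closed under $+$ and under the basic operations.

\medskip\noindent\emph{Finitely many tests.} Consider expressions built by the basic operations from the constants $\down a$, for $a\in F$, and one further constant $\Box$. Write $C(I)$ for the value of an expression $C$ when $\Box$ is interpreted by the ideal $I$. Since the basic operations are monotone and decreasing,
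\begin{equation}\label{eq:emb}
C\trianglelefteq C'\quad\text{implies}\quad C'(I)\subseteq C(I)\ \text{ for all }I .
\end{equation}
A \emph{context} is an expression with exactly one occurrence of $\Box$. Every context satisfies $C(I+J)=C(I)+C(J)$. For a context $C$ and $c\in F$, let
\[ Z(C,c):=\{I\in W: C(I)\subseteq\down c\}. \]
This set is closed downwards in $W$. We claim that there are only finitely many such sets.

Otherwise there are $c\in F$ and contexts $C_0,C_1,\dots$ such that the sets $Z_k:=Z(C_k,c)$ are pairwise distinct. By Higman's theorem we may assume that $C_0\trianglelefteq C_1\trianglelefteq\cdots$, and then $Z_0\subsetneq Z_1\subsetneq\cdots$ by \eqref{eq:emb}. Choose $I_k\in Z_{k+1}\setminus Z_k$. Each $I_k$ is the value of an expression without $\Box$. By Higman's theorem and \eqref{eq:emb} again, there are $k<l$ with $I_l\subseteq I_k$. But $I_k\in Z_{k+1}\subseteq Z_l$, so $I_l\in Z_l$, a contradiction.

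\medskip\noindent\emph{The quotient.} For $I,J\in V$, write $I\sim J$ if, for all contexts $C$ and all $c\in F$,
\[ C(I)\subseteq\down c\quad\Longleftrightarrow\quad C(J)\subseteq\down c . \]
If $I=I_1+\dots+I_k$ with $I_i\in W$, then $C(I)\subseteq\down c$ holds precisely if all $I_i$ lie in $Z(C,c)$. Hence there are only finitely many different conditions, and $\sim$ has finite index.

The relation $\sim$ is compatible with $+$, because contexts are additive, and with $\mu_b$, because $C(\mu_b(\Box))$ is a context. Let $\circ$ be $\cdot$ or $\cap$, and let $K=K_1+\dots+K_k$ with $K_i\in W$. Then $C(I\circ K)=\sum_iC(I\circ K_i)$, and each map $I\mapsto C(I\circ K_i)$ is given by a context. So $\sim$ is compatible with $\circ$ as well.

The quotient $\Semi':=V/{\sim}$ is therefore a finite absorptive semiring, and with $+$ and $\cap$ it is a distributive lattice. Hence it has a monus. Let $\iota(a)$ be the class of $\down a$. The context $\Box$ shows that $\iota$ is injective on $F$, and $\iota$ preserves $0,1,+$, and $\cdot$ by construction.

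Finally, let $a,b,a\monus b\in F$. We have $\iota(a)\le\iota(b)+\iota(a\monus b)$, since the corresponding inclusion holds in $V$. Conversely, let $\gamma\in\Semi'$ satisfy $\iota(a)\le\iota(b)+\gamma$. The operation induced by $\mu_b$ on $\Semi'$ is additive and decreasing, and it maps $\iota(b)$ to $0$. Hence
\[ \iota(a\monus b)=\mu_b(\iota(a))\ \le\ \mu_b(\iota(b))+\mu_b(\gamma)\ \le\ \gamma . \]
Thus $\iota(a\monus b)$ is the least such $\gamma$, which means that $\iota(a\monus b)=\iota(a)\monus\iota(b)$.
\end{proof}

\subsection{A Decidable Provenance Domain}

\begin{theorem}\label{thm:abs}
The free absorptive m-semiring has a decidable word problem. Moreover, there is a decidable provenance domain for the class consisting of all absorptive m-semirings, $\N$, and $\R_{\ge0}$.
\end{theorem}

\begin{proof}
We use McKinsey's argument \cite{McK43}. The absorptive m-semirings are axiomatised by finitely many equations, so the terms that vanish in all of them can be enumerated. Suppose that a term has a non-zero value in one of them. Apply Theorem~\ref{thm:fep} to the set consisting of $0$, $1$, and the values of its subterms. It follows that the term has a non-zero value in a finite absorptive m-semiring. So these terms can be enumerated too, which proves the first claim.

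For the second, let $\UU$ be the algebra of terms over $X$, modulo the equations that hold both in $\R_{\ge0}$ and in all absorptive m-semirings. It is a provenance domain for these, and also for the subalgebra $\N$ of $\R_{\ge0}$. The validity of an equation in $\R_{\ge0}$ is a first-order statement about the ordered field of reals, and is decidable by Tarski's theorem \cite{Tar51}. Together with the first claim, this shows that $\UU$ is decidable.
\end{proof}

The proof gives no useful complexity bound, and the problem is in fact intractable.

\begin{proposition}\label{prop:hard}
The word problem of the free absorptive m-semiring is \textsc{ExpSpace}-hard.
\end{proposition}

\begin{proof}
Write the markings of a Petri net as monomials and its transitions as rules $\ell_i\to r_i$, which rewrite $m\ell_i$ to $mr_i$ for any monomial $m$. Let $m\preceq m'$ mean that some multiple of $m'$ is reachable from $m$. Deciding whether $s\preceq t$ is the coverability problem, which is \textsc{ExpSpace}-hard even with numbers in unary \cite{Lip76}. Let $E:=\sum_i(\ell_i\monus r_i)$. We claim that $s\preceq t$ if, and only if, $s\monus(t+E)$ vanishes in all absorptive m-semirings.

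Under absorption we have $m\ell_i\le mr_i+E$, $mt\le t$, and $E+E=E$. Hence $s\preceq t$ implies $s\le t+E$. For the converse, note that $\preceq$ is a preorder compatible with multiplication, and that $m\preceq1$ for all $m$. The downward closed sets of monomials thus form an absorptive m-semiring, with union as sum, with product $\down\{ab:a\in A,\ b\in B\}$, and with monus $\down(A\setminus B)$. Assign $\down z$ to each variable $z$. Then each monomial $m$ has value $\down m$, and $E$ has value $0$. If $s\not\preceq t$, the value of $s\monus(t+E)$ is therefore not $0$.
\end{proof}

\section{Further Questions}

Our results give a computational reason for the choice made in \cite{GT24}. Dual-indeterminate polynomials contain the provenance polynomials, with their natural order, and have computable normal forms. With monus, a decidable provenance domain can only be universal for classes that satisfy a redundancy law. One can of course still store provenance as terms or circuits and evaluate them in a chosen m-semiring, as \textsf{ProvSQL} does. By Theorem~\ref{thm:query}, however, no algorithm removes exactly those answers whose annotation is zero in all m-semirings.

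We do not know which redundancy laws suffice for decidability. The Why-semiring $\WW(X)$ satisfies $v\le v^2$ but is not absorptive, so our theorems do not determine whether it has a decidable provenance domain. Nor do we settle the variant proposed in \cite{ADT11}, which adds the axiom $a(b\monus c)=ab\monus ac$. Its free structure cannot be universal for $\N[v]$ or $\Bool[v]$, since, contrary to the table in \cite{ADT11}, the axiom fails there: $(1+v)(1\monus v)=1+v$, whereas $(1+v)\monus(v+v^2)=1$.

For absorptive m-semirings, the exact complexity of the word problem remains open. It is also open whether decidability survives when monus is combined with the implication $s\to t:=\sup\{r: rs\le t\}$ studied in \cite{GT24}. Implication is not a decreasing operation, so the proof of Theorem~\ref{thm:fep} does not apply to it.

\end{document}
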